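# Only Constant Risk Aversion Guarantees a Unique Aggregate Belief in Securities Markets without Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Wellman proposed reading a group's aggregate belief from the equilibrium prices of event securities, traded by agents who have no budgets and are restrained by risk aversion alone. They solved special cases under constant risk aversion, and left open other utility functions and arbitrary securities. We show that constant risk aversion is the only case in which every market has a unique aggregate belief. Give all agents any one increasing, differentiable, strictly concave utility function on the real line that keeps demand finite. If its risk aversion is not constant, some four-agent market has several equilibria. We determine within a factor of two how far apart two equilibrium prices of one event can be. Unless marginal utility is within a constant factor of an exponential, one price can be arbitrarily near 0 and the other arbitrarily near 1. For every such nonconstant risk aversion, differences of belief can make aggregate demand approximate, after rescaling, any continuous inward-pointing vector field on a cube of dimension at least two, and price adjustment can fail to converge. If log marginal utility also has polynomial growth, finding an approximate equilibrium is PPAD-hard. Under constant risk aversion it takes polynomial time.

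## 1 PRICES AS AGGREGATE BELIEFS

One way to pool the opinions of several agents is to let them bet against each other and report the prices at which the bets balance. Pennock and Wellman [1997] gave this idea a decision-theoretic form. Their agents trade securities that pay \$1 if an event occurs. The authors deliberately impose no budgets, which they blame for the anomalies of pari-mutuel betting. For agents with constant risk aversion, and one event or two disjoint events, the equilibrium price is the logarithmic opinion pool.

They hoped that other attitudes to risk would give natural generalizations of that pool. As future work they listed wider classes of utility functions, arbitrary collections of securities, and the convergence of price adjustment. For a price to serve as *the* belief of the group, it should be unique, and there should be some way to reach it. Which utility functions guarantee this?

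We answer the question for agents who share one utility function $u$, own no risky endowments, and differ only in their beliefs. The function $u$ is defined on the whole real line and satisfies the standard conditions of Section 2. Under constant risk aversion the equilibrium is unique, stable, and easy to compute, as is essentially known. For **every** other $u$, we prove the following.

- Some four-agent market has several equilibria. The supremum of the gap between two equilibrium prices of one event lies between $\tanh(\Delta/4)$ and $\tanh(\Delta/2)$, where $\Delta$ measures the departure of $u$ from constant risk aversion (Theorem 1). For $u(y)=y-e^{-y}$, for example, one market can price the same event below 0.01 or above 0.99.
- Aggregate demand can approximate any continuous inward-pointing vector field on a cube of dimension at least two, after rescaling (Theorem 2).
- In some market, price adjustment stays away from all equilibria for an open set of starting prices (Theorem 3).
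- If $\log u'$ has polynomial growth, finding an approximate equilibrium is PPAD-hard, even when the states are listed explicitly (Theorem 4).

All four results use one construction. Suitable beliefs about two extreme outcomes make an agent hold an almost fixed amount of a security over a whole range of prices. That price then acts on the agent purely as a transfer of wealth. Unless risk aversion is constant, the transfer changes the agent's other bets, and we show that the response cannot be a polynomial. It can therefore serve as the activation function of a neural network whose units are agents.

## 2 MARKETS IN EVENT SECURITIES

A *market* has $n$ event securities and $N$ agents. We identify a state with its vector of payoffs, so the sample space is a set $\Omega\subseteq\{0,1\}^n$. No security is redundant, meaning that $\Omega$ affinely spans $\mathbb R^n$. A price vector is *consistent* if it lies in the interior of the convex hull of $\Omega$. Any other price vector permits arbitrage.

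At consistent prices $p$, agent $i$ demands the portfolio $x_i(p)$ that maximizes
$$\sum_{\omega\in\Omega}\Pr{}_i(\omega)\,u\big(x\cdot(\omega-p)\big).$$
We assume throughout:

1. Every agent gives every state positive probability.
2. The common utility function $u:\mathbb R\to\mathbb R$ is increasing, strictly concave, and differentiable. Thus $u'$ is continuous and positive.
3. $u'(-y)/u'(y)\to\infty$ as $y\to\infty$.

The third assumption is exactly what keeps demand finite (compare Bertsekas [1974]). Proposition 1 shows that it suffices. Conversely, if the ratio stays below $\Gamma$, an agent whose odds on a single event exceed $\Gamma$ buys without limit at price $1/2$.

Write $Z(p)=\sum_i x_i(p)$, and let $|\cdot|$ be the maximum norm. A consistent $p$ is an *equilibrium* if $Z(p)=0$, and an *$\varepsilon$-equilibrium* if $|Z(p)|\le\varepsilon$. *Price adjustment* is the process $\dot p=Z(p)$. In computational statements $u$ is fixed, and the input lists the states and each agent's rational probabilities.

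Let $f=\log u'$, a strictly decreasing function, and define
$$\Delta=\sup_{a,b,w\in\mathbb R}\big[f(a+w)-f(a)-f(b+w)+f(b)\big]\in[0,\infty].$$
This is the most that a sure gift $w$ can change the log-odds at which an agent is willing to bet. By Cauchy's functional equation, $\Delta=0$ iff $f$ is affine. That is the case of *constant risk aversion*, $u(y)=-e^{-cy}$ up to a positive affine transformation.

Section 3 determines which demand functions can be produced by choosing beliefs. Section 4 draws the consequences for equilibrium, and Section 5 compares them with earlier work.

## 3 DEMAND AND THE WEALTH EFFECT

We first allow securities with real payoffs, and return to events in Section 3.4. A *belief* on $\mathbb R^d$ is a finitely supported positive measure $\nu$ whose atoms affinely span $\mathbb R^d$. Its normalization is immaterial. Let $H(\nu)$ be the interior of the convex hull of the atoms.

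**Proposition 1 (Finite Demand)** *For $z\in H(\nu)$, the function $U(x)=\sum_\xi\nu(\xi)u(x\cdot(\xi-z))$ has a unique maximizer $x_\nu(z)$. It is the only $x$ for which the risk-neutral probabilities*
$$q(\xi)\ \propto\ \nu(\xi)\,u'\big(x\cdot(\xi-z)\big)\tag{1}$$
*have mean $z$. It varies continuously with $z$ and with the positions and weights of the atoms, including added atoms whose weights tend to zero.*

**Proof.** $U$ is strictly concave, and the stated condition is its first-order condition. Along any ray $x=tv$, the slope of $U$ tends to
$$u'(\infty)\sum\nu(\xi)\big(v\cdot(\xi-z)\big)_+-u'(-\infty)\sum\nu(\xi)\big(v\cdot(\xi-z)\big)_-.$$
Both sums are positive, so the limit is negative by Assumption 3. Hence a maximizer exists. When concave functions converge locally uniformly to one with a unique maximizer, their maximizers converge to it. □

### 3.1 ONE SECURITY

Consider an agent with weights $\nu_1,\nu_0>0$ on an event and its complement. Suppose, hypothetically, that it starts with wealth $e_1+w$ if the event occurs and $e_0+w$ otherwise. Its demand $g(p,w)$ at price $p\in(0,1)$ is the solution $x$ of
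$$f(e_0+w-xp)-f\big(e_1+w+x(1-p)\big)=\log\frac{\nu_1(1-p)}{\nu_0\,p}.\tag{2}$$
The left side increases strictly from $-\infty$ to $\infty$, so $g$ is well defined and continuous.

**Proposition 2 (Nonpolynomial Wealth Effect)** *Suppose risk aversion is not constant, and let $e_0=e_1=0$. For some $\nu_1>\nu_0$, the function $\varphi(w)=g(1/2,w)$ is not a polynomial.*

**Proof.** By (2), $\varphi$ is positive, and $f$ falls by exactly $\log(\nu_1/\nu_0)$ across each interval $[w-\varphi(w)/2,\ w+\varphi(w)/2]$. None of these intervals can properly contain another, so $|\varphi(w)-\varphi(w')|\le2|w-w'|$. A positive Lipschitz polynomial on $\mathbb R$ is constant.

As $\nu_1/\nu_0$ ranges over $(1,\infty)$, the number $t=\varphi(0)$ takes every positive value. If $\varphi$ were always constant, then $f(w-t/2)-f(w+t/2)$ would be independent of $w$ for every $t$. This would give $\Delta=0$. □

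### 3.2 TWO SECURITIES

Our agents have no endowments, but their beliefs can make them buy one.

**Proposition 3 (Frozen Position)** *Fix $\nu_0,\nu_1,e_0,e_1$, a compact set $Q\subset(0,1)\times\mathbb R$, and $\delta\in(0,1)$. For some $R$ there is a belief $\nu$ with atoms $(0,e_0)$, $(1,e_1)$, $(0,R)$, $(0,-R)$ such that $Q\subset H(\nu)$ and*
$$\big|x_\nu(z)-\big(g(z_1,-z_2),\,1\big)\big|\le\delta\qquad\text{for all }z\in Q.$$

**Proof.** Give the first two atoms weights $\nu_0,\nu_1$, and let $U_0$ be their contribution to $U$. For $z\in Q$ and $0<\sigma\le\delta$, consider the box
$$|x_1-g(z_1,-z_2)|\le\delta,\qquad|x_2-1|\le\sigma.$$
When $x_2=1$, the function $U_0$ is the objective of Section 3.1 with $w=-z_2$. By compactness we can therefore fix $\sigma$ so small that, for all $z\in Q$, the derivative $\partial_1U_0$ points into the box with magnitude above $3\sigma$ on both faces $x_1=g\pm\delta$.

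Let $W$ bound $|x\cdot z|$ on these boxes. Give $(0,\pm R)$ the weights $\sigma/u'(\pm R-W)$, and put
$$m_\pm=\sigma\,\frac{u'(\pm x_2R-x\cdot z)}{u'(\pm R-W)}.$$
Then
$$\begin{aligned}\partial_1U&=\partial_1U_0-z_1(m_++m_-),\\ \partial_2U&=\partial_2U_0-z_2(m_++m_-)+R(m_+-m_-).\end{aligned}$$
If $x_2\ge1$ then $m_+\le\sigma$, and if $x_2\le1$ then $m_-\le\sigma$. Hence
$$m_++m_-\le2\sigma+|m_+-m_-|.\tag{3}$$
It follows that there is a constant $C$, independent of $R$, such that for large $R$,
$$|m_+-m_-|>C/R\quad\Longrightarrow\quad\partial_2U\text{ has the sign of }m_+-m_-.\tag{4}$$

We now choose $R$. The continuous function $G(s)=f(-s-W)-f(s-W)$ increases to infinity. Let $\theta=1+\sigma/2$. The numbers $\beta_k=\frac12[G(\theta^{k+1})-G(\theta^k)]$ have infinite sum, so $\theta^k\min(1,\beta_k)$ is unbounded. Choose $k$ to make it large, and take $R\in(\theta^k,\theta^{k+1})$ with $G(R)=G(\theta^k)+\beta_k$. Writing $s_\pm=(1\pm\sigma/2)R$, we have
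$$G(s_+)-G(R)\ge\beta_k,\qquad G(R)-G(s_-)\ge\beta_k.$$
We may also assume $\sigma(1-e^{-\beta_k})>C/R$, $\sigma R\ge4W$, and $Q\subset H(\nu)$.

On the face $x_2=1+\sigma$, the payoff is at least $s_+-W$ at $(0,R)$ and at most $-s_+-W$ at $(0,-R)$. Thus $m_-\ge\sigma$ and $m_+\le e^{-\beta_k}m_-$. On the face $x_2=1-\sigma$, these payoffs are at most $s_--W$ and at least $-s_--W$. Thus $m_+\ge\sigma$ and $m_-\le e^{-\beta_k}m_+$. By (4), $\partial_2U$ points inward on both faces.

The maximizer of $U$ over the box therefore has $\partial_2U=0$. There, (3) and (4) give $m_++m_-\le3\sigma$, so it does not lie on either face $x_1=g\pm\delta$. It is interior, and by concavity it is the global maximizer. □

### 3.3 MANY SECURITIES

We use a theorem of Leshno et al. [1993]: if $\varphi$ is continuous and not a polynomial, the functions $\varphi(b\cdot z+c)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^d$.

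**Proposition 4 (Arbitrary Demand for Real Payoffs)** *Suppose risk aversion is not constant. Let $d\ge2$, let $Q\subset\mathbb R^d$ be compact, let $F:Q\to\mathbb R^d$ be continuous, and let $\alpha>0$. For every small enough $\kappa>0$ there is a finite list of beliefs $\nu_i$, with rational atoms and weights and with $Q\subset H(\nu_i)$, such that $|\kappa\sum_ix_{\nu_i}-F|\le\alpha$ on $Q$.*

**Proof.** Let $\mathcal C$ be the uniform closure of the nonnegative combinations of demands $x_\nu$ with $Q\subset H(\nu)$. We show that $\mathcal C$ contains every continuous field.

If $T$ is an invertible affine map with linear part $T_0$, then applying $T^{-1}$ to the atoms of $\nu$ gives a belief with demand $T_0^\top x_\nu(Tz)$. This function belongs to $\mathcal C$ whenever $T(Q)\subset H(\nu)$. By continuity, the same holds for singular $T$.

It also holds when $\nu$ is a belief on $\mathbb R^2$ and $T$ maps into $\mathbb R^2$. To see this, append $d-2$ independent fair $\pm1$ payoffs to $\nu$, and pad $T$ with zeros. By (1), the appended securities are not traded at price zero and do not alter the other demands.

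Apply this to the beliefs of Proposition 3, with the parameters of Proposition 2 and with
$$T(z)=\big(\tfrac12+t\,a\cdot z,\ -b\cdot z-c\big).$$
Here $a,b\in\mathbb R^d$ and $c\in\mathbb R$ are arbitrary, and $t>0$ is small. Letting $\delta\to0$ shows that $\mathcal C$ contains
$$z\mapsto t\,a\;g\big(\tfrac12+t\,a\cdot z,\ b\cdot z+c\big)-b.$$
The case $a=0$ gives every constant field. We may therefore add $b$, divide by $t$, and let $t\to0$. This shows that $a\,\varphi(b\cdot z+c)\in\mathcal C$ for all $a,b,c$. Sums of these fields are dense, by Proposition 2 and the cited theorem.

Finally, move the atoms and weights of an approximating combination to nearby rationals. Round its coefficients to multiples of $\kappa$, and repeat each belief accordingly. □

### 3.4 BLOCKS OF EVENTS

A set of event securities is a *block* if $\Omega$ and every agent's probabilities are invariant under all permutations of those coordinates. Prices are *uniform* if they are equal within each block.

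**Proposition 5 (Exchangeable Events)** *Let $a$ and $b$ be securities in one block. For every agent, $x_i^a-x_i^b$ has the same sign (positive, zero, or negative) as $p^b-p^a$. Consequently $\sum_i|x_i^a-x_i^b|=|Z^a-Z^b|$, and every equilibrium is uniform.*

**Proof.** Exchanging the two holdings preserves the distribution of the gross payoff and lowers the cost by $(p^a-p^b)(x_i^a-x_i^b)$. This product is therefore at most zero. If $p^a=p^b$, uniqueness of demand gives $x_i^a=x_i^b$. If $x_i^a=x_i^b$, the probabilities (1) are symmetric in $a$ and $b$, so $p^a=p^b$. □

At uniform prices, a block thus behaves as one security that pays the number of its events that occur.

## 4 EQUILIBRIUM PRICES

### 4.1 CONSTANT RISK AVERSION

The convex potential in the next proof is known [Frongillo and Reid, 2015; Dudík et al., 2017]. We include the argument so that both sides of the dichotomy are stated in the same model.

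**Proposition 6 (The Exponential Case)** *Under constant risk aversion, every market has exactly one equilibrium. Price adjustment converges to it from every consistent price. An $\varepsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof.** Let $\Lambda_i(\theta)=\log\sum_\omega\Pr_i(\omega)e^{\theta\cdot\omega}$, with convex conjugate $\Lambda_i^*$. Condition (1) reads $\nabla\Lambda_i(-cx_i)=p$. Hence $Z=-\nabla\Phi$ for $\Phi=\sum_i\Lambda_i^*/c$. This function is smooth and strictly convex on the consistent prices, and its gradient diverges at their boundary. It has a unique interior minimizer, to which its gradient flow converges.

The equilibrium vectors $\theta_i=-cx_i$ minimize $\sum_i\Lambda_i(\theta_i)$ subject to $\sum_i\theta_i=0$. The minimum is at most zero, so the risk-neutral probabilities there satisfy
$$\prod_iq_i(\omega)=e^{-\sum_i\Lambda_i(\theta_i)}\prod_i\Pr{}_i(\omega)\ \ge\ \prod_i\Pr{}_i(\omega).$$
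Thus every $q_i(\omega)\ge2^{-\mathrm{poly}}$. By Cramer's rule, $|\theta_i|\le2^{\mathrm{poly}}$. Within unit distance of the optimum, the covariance matrices $\nabla^2\Lambda_i$ have eigenvalues between $2^{-\mathrm{poly}}$ and $n$. The ellipsoid method therefore finds the $\theta_i$ to within $2^{-\mathrm{poly}}\varepsilon$ in polynomial time, and a correspondingly accurate value of $\nabla\Lambda_1(\theta_1)$ is an $\varepsilon$-equilibrium. □

### 4.2 UNIQUENESS

The *spread* of $u$ is the supremum of $|p-p'|$ over all markets with utility $u$ and all pairs of equilibria $p,p'$ of one market.

**Theorem 1 (Distance between Equilibria)** *With the convention $\tanh\infty=1$,*
$$\tanh(\Delta/4)\ \le\ \operatorname{spread}(u)\ \le\ \tanh(\Delta/2).$$
*Four agents suffice for the lower bound. In particular, every market has a unique equilibrium iff risk aversion is constant. The spread equals 1 unless $u'$ is within a constant factor of an exponential function.*

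**Proof.** *Lower bound.* Let $0<\Delta'<\Delta$, and choose $a,b,w$ for which the expression defining $\Delta$ exceeds $\Delta'$. Define $p_0<p_1$ by $p_0+p_1=1$ and $p_1/p_0=e^{\Delta'/2}$. Then $p_1-p_0=\tanh(\Delta'/4)$. In Section 3.1, set
$$\lambda=\frac{-w}{p_1-p_0},\quad e_1=a-\lambda(1-p_0),\quad e_0=b+\lambda p_0,\quad\frac{\nu_1u'(a)}{\nu_0u'(b)}=\frac{p_0}{p_1}.$$
Buying $\lambda$ units at price $p_0$ leaves wealth $a$ if the event occurs and $b$ otherwise, so this purchase is optimal. Buying $\lambda$ units at $p_1$ leaves $a+w$ and $b+w$, and
$$\frac{\nu_1u'(a+w)}{\nu_0u'(b+w)}>e^{\Delta'}\frac{p_0}{p_1}=\frac{p_1}{p_0}.$$
So the agent wants more at the higher price: $g(p_1,0)>g(p_0,0)$.

Proposition 3 now gives a belief $\nu$ whose demand $x(p)$ for the first security, at prices $(p,0)$, satisfies $x(p_1)>x(p_0)$. This inequality survives three changes. Move the second coordinates of the atoms to nearby rationals. Rescale them to integers in $[-M,M]$ for some integer $M$. Then add a small positive weight to every point of $\{0,1\}\times\{-M,\dots,M\}$.

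Take $\Omega=\{0,1\}^{1+2M}$, with one event $A$ and a block of $2M$ other events. Represent the second payoff by the number of true events in the block, minus $M$. Divide each weight of $\nu$ evenly among the corresponding states. This defines one agent. Obtain three more by complementing $A$, complementing the whole block, or both.

Price each block event at $1/2$ and $A$ at $p$. The four demands for the block cancel, and the total demand for $A$ is
$$2\big[x(p)-x(1-p)\big].\tag{5}$$
If $x(p)\ge0$, then (1) gives $p/(1-p)\le\max_s\nu(1,s)/\nu(0,s)$. Hence $x(p)<0$ for $p$ near 1. Likewise $x(p)>0$ for $p$ near 0. So (5) is positive at $p_1$ and negative near 1, and it has a zero $p^*>p_1$. It also vanishes at $1-p^*<p_0$. Letting $\Delta'\uparrow\Delta$ proves the lower bound.

*Upper bound.* We may assume $\Delta<\infty$. Hyers [1941] showed that a continuous function $h$ with $h(s+t)-h(s)-h(t)$ bounded is within a bounded distance of a linear function. Applied to $f-f(0)$, this gives $f(y)=-cy+e(y)$ with $e$ bounded. So $u'$ is within a constant factor of an exponential, which also proves the last assertion of the theorem.

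For fixed $w$, the increments $f(a+w)-f(a)$ lie in a closed interval of length $\Delta$. This interval contains their averages $(f(kw)-f(0))/k$, and hence the limit $-cw$. Thus any two values of $e$ differ by at most $\Delta$.

Let $p,p'$ be equilibria. Write $y_i,y_i'$ for agent $i$'s payoffs and $q_i,q_i'$ for its risk-neutral probabilities. Let $\tau_i$ be the total variation distance between $q_i$ and $q_i'$. By (1),
$$\log(q_i/q_i')=-c(y_i-y_i')+e(y_i)-e(y_i')+\text{const}.$$
Therefore
$$J_i:=\sum_\omega(q_i-q_i')\log\frac{q_i}{q_i'}\ \le\ -c\,(p-p')\cdot\big(x_i(p)-x_i(p')\big)+2\Delta\tau_i.$$
Both price vectors clear the market, so $\sum_iJ_i\le2\Delta\sum_i\tau_i$.

For $\tau_i>0$, apply the log-sum inequality to the event $\{q_i>q_i'\}$ and its complement. If $s$ is the $q_i'$-probability of this event, then
$$J_i\ge\tau_i\log\Big[\Big(1+\frac{\tau_i}{s}\Big)\Big(1+\frac{\tau_i}{1-s-\tau_i}\Big)\Big]\ge2\tau_i\log\frac{1+\tau_i}{1-\tau_i}=4\tau_i\operatorname{artanh}\tau_i.$$
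Some agent must therefore have $\tau_i\le\tanh(\Delta/2)$. Since $q_i$ and $q_i'$ have means $p$ and $p'$, we get $|p-p'|\le\tau_i$. □

### 4.3 ARBITRARY AGGREGATE DEMAND

We next transfer Proposition 4 to event securities. We must exclude equilibria outside the region where the approximation holds. For the hardness result, we must also keep the sample space small.

A *gate* is a continuous map $[-3,3]^I\to\mathbb R^I$, where $I\subseteq\{1,\dots,d\}$ has at least two elements. We regard it as a field on $[-3,3]^d$ whose other components are zero. Two gates have the same *type* if they differ only by renaming coordinates. For a market whose securities form $d$ blocks, and constants $K,D>0$, write
$$z_j=\frac{(\text{sum of the prices in block }j)-K}{D},\qquad\bar Z_j=D\times(\text{average of }Z\text{ over block }j).\tag{6}$$

**Proposition 7 (Simulation of Gates)** *Suppose risk aversion is not constant. Fix finitely many gate types and $\alpha>0$. There are constants $\kappa,K,D>0$ with the following property. Let $F$ be a sum of gates of these types, with each coordinate in at most four gates, and suppose*
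$$\operatorname{sign}(z_j)\,F_j(z)\le-2\alpha\quad\text{whenever }|z_j|\ge1.\tag{7}$$
*Then there are a market with $d$ blocks and an $\varepsilon>0$ such that:*

*(i) for each $z\in[-1,1]^d$, the corresponding uniform prices are consistent and satisfy $|\kappa\bar Z-F(z)|\le\alpha$;*

*(ii) an equilibrium exists, and every $\varepsilon$-equilibrium has $|z|<1$ and $|F(z)|\le\alpha$.*

*If $|f(y)|$ is bounded by a polynomial in $|y|$, the market can be written down in time polynomial in $d$, and $1/\varepsilon$ is polynomial in $d$.*

**Proof.** *The agents.* By Proposition 4, with one common $\kappa$, approximate each gate type to within $\alpha/20$. For each gate, create one agent per belief in its list. For each coordinate $j$, also create a *wall agent*, whose belief on that coordinate puts weight $1/2$ on each of $\pm2$. Take $\kappa$ so small that $\kappa$ times the demand of this belief is at most $\alpha/10$ in magnitude on $[-1,1]$.

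Each agent now has a set $I$ of *active* coordinates and a probability distribution $\nu$ on $\mathbb R^I$, drawn from a fixed finite list. Put $Q_\nu=[-3,3]^I$ for gate agents and $Q_\nu=[-1,1]$ for wall agents. In both cases $Q_\nu\subset H(\nu)$.

Let $k$ be the largest size of an active set, $\nu_{\min}$ the smallest weight of an atom, and $D$ a common denominator of all the atoms. Choose an integer $r\ge6$ exceeding the norm of every atom. In Step 3 we also require $r$ to be large in terms of $u$ and $\nu_{\min}$. Put
$$K=rD,\qquad L=C_0d^2,\qquad\varepsilon=\frac1{2dL^2},$$
where the large integer $C_0$ is chosen last. Constants in $O(\cdot)$ may depend on all the other choices above, but not on $d$ or $C_0$. There are $O(d)$ agents, and each coordinate is active for $O(1)$ of them.

*The states.* Each block has $L$ events. Let $S_j$ count the true events in block $j$, and put $\xi_j=S_j/D-r$. The sample space contains every state in which at most $k$ counts are nonzero and none exceeds $2K$. It also contains $d$ *jackpots*. In jackpot $j$, all events of block $j$ occur and no others do. Thus $|\Omega|$ is polynomial in $d$. No security is redundant, because $\Omega$ contains zero and the unit vectors.

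An agent's probabilities are proportional to the following weights $P$.

- For each atom of $\nu$, consider the class of states in which $\xi_I$ equals that atom and all inactive counts are zero. The atom's weight is divided evenly over this class. These are the agent's *main* states.
- Each jackpot $j\notin I$ has weight $K/L$.
- Every other state is *rare* and has weight $\eta>0$. We fix $\eta\le L^{-3}/|\Omega|$ in Step 1.

We analyze the prices in (i) and the $\varepsilon$-equilibria together. In both cases, Proposition 5 shows that an agent's holdings within a block differ by at most $2\varepsilon$. Let $x_j$ be $D$ times its average holding in block $j$. Its payoff $y$ then satisfies, in every state,
$$|y-x\cdot(\xi-z)|\le1/L.\tag{8}$$

*Step 1: payoffs are bounded.* Let $z^\circ\in[-3,3]^d$ with $z^\circ_I\in Q_\nu$. We construct a distribution $\rho$ on the agent's non-rare states under which $\xi$ has mean $z^\circ$. Give each jackpot $j\notin I$ the probability $(K+Dz_j^\circ)/L$. These probabilities total $O(d/L)$. The mean of $\xi_I$ required on the main states is then within $O(d/L)$ of $Q_\nu$, so it lies in a fixed compact subset of $H(\nu)$. It is therefore a convex combination of all the atoms, with coefficients bounded below. Spreading these evenly over the classes, we obtain $\rho$ with $1/\gamma\le\rho/P\le\gamma$, for one constant $\gamma\ge1$.

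For a gate agent, this construction works throughout a neighborhood of $[-1,1]^d$. We can thus mix in a little of the uniform distribution on $\Omega$ and still obtain any mean in $[-1,1]^d$. This proves that the prices in (i) are consistent.

Let $Y_\pm=\sum P\,y_\pm$, summed over the non-rare states, and put $\|y\|=Y_++Y_-$. By (8), the affine function $x\cdot(\xi-z)$ is $O(1+\|y\|)$ on the main states. Since the atoms affinely span $\mathbb R^I$, the same bound holds for $x_I$ and for the value at the zero state. At an inactive jackpot the value is $O(L(1+\|y\|))$, and it exceeds the value at the zero state by $x_jL/D$. Hence
$$|x|=O(1+\|y\|),\qquad\max_\Omega|y|=O\big(L(1+\|y\|)\big).\tag{9}$$

Choose $t>0$ with $u'(-t)\ge(4\gamma^2+1)u'(t)$. The tangents to $u$ at $\pm t$ give
$$u(y)-u(0)\le u'(t)y_+-u'(-t)y_-+O(1).$$
The agent does at least as well as by not trading. By (9), the rare states contribute at most $1+\|y\|$ to $\sum_\Omega Py_+$. Therefore $(4\gamma^2+1)Y_-\le Y_++\|y\|+O(1)$, or
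$$Y_-\le Y_+/(2\gamma^2)+O(1).$$
It follows that $E_\rho y\ge Y_+/\gamma-\gamma Y_-\ge Y_+/(2\gamma)-O(1)$. With (8), this gives
$$\|y\|\le4\gamma\,x\cdot(z^\circ-z)+O(1).\tag{10}$$

For the prices in (i), take $z^\circ=z$. At an $\varepsilon$-equilibrium, take $z^\circ=0$ and sum over the agents, noting that $|\bar Z\cdot z|=O(\varepsilon dL)=O(1)$. Either way, every agent has $\|y\|=O(d)$. By (9), all payoffs are bounded in magnitude by some $Y=O(dL)$ that does not depend on $\eta$. Fix a positive rational
$$\eta\le\frac{u'(Y)}{L^3\,|\Omega|\,u'(-Y)}.\tag{11}$$
Under each agent's risk-neutral distribution $q$, the rare states now have total probability at most $L^{-3}$.

*Step 2: prices are confined.* Under every agent's $q$, the mean of $\xi$ is $z$. For wall agent $j$ we have $\xi_j\le2$ outside the rare states, so $z_j\le3$. The nonnegative count $S_j$ therefore has mean at most $K+3D$. Hence every agent's $q$ gives jackpot $j$ probability $O(1/L)$, and
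$$q(\text{main})=1-O(d/L),\qquad E_q[\xi_I\mid\text{main}]=z_I+O(d/L).\tag{12}$$
Applying (12) to the wall agents shows that $|z|\le3$.

*Step 3: inactive holdings are small.* Let $V=\sum_{\text{main}}P\,u'(y)$, and let $y_j$ be the payoff at jackpot $j\notin I$. This jackpot is the only non-rare state with $S_j>0$, so its $q$-probability is $(K+Dz_j+O(L^{-2}))/L$. Comparing this with (1) and (12),
$$\frac{u'(y_j)}{V}=1+\frac{z_j}{r}+O(d/L)\ \in\ \Big[1-\frac4r,\ 1+\frac4r\Big].\tag{13}$$

Suppose $y<-1$ on all main states. Then $V>u'(-1)$, and for large $r$, (13) forces $y_j<0$ at every inactive jackpot. This gives $E_qy\le-q(\text{main})+YL^{-3}<0$, whereas $E_qy=0$ by (1). In the same way, $y$ cannot exceed 1 on all main states. By (8), some main class has $y\ge-2$ throughout, and some main class has $y\le2$ throughout.

Let $B=O(d)$, with $B\ge3$, bound $|y|$ on the main states. The two classes just found give
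$$u'(B)\Big[1+\nu_{\min}\Big(\frac{u'(2)}{u'(3)}-1\Big)\Big]\le V\le u'(-B)\Big[1-\nu_{\min}\Big(1-\frac{u'(-2)}{u'(-3)}\Big)\Big].$$
If $r$ is large in terms of $u$ and $\nu_{\min}$, then (13) yields $u'(B)\le u'(y_j)\le u'(-B)$. Thus $|y_j|\le B$. The payoff at the zero state is also $O(d)$. Subtracting and using (8), we get
$$x_j=O(d/L)\qquad(j\notin I).\tag{14}$$

*Step 4: active holdings are as intended.* By (8) and (14), on the main states
$$y=x_I\cdot(\xi_I-z_I)+O(d^2/L).$$
Suppose $z_I\in Q_\nu$. Then (10) with $z^\circ=z$, followed by (9), gives $x_I=O(1)$. So $(x_I,z_I)$ lies in a fixed compact set. By (12) and the continuity of $u'$, it satisfies the first-order condition for $\nu$ with an error that tends to zero as $C_0\to\infty$. The exact condition has a unique solution. Compactness therefore gives
$$x_I=x_\nu(z_I)+o(1)\quad\text{as }C_0\to\infty,\tag{15}$$
uniformly in $d$, the agent, and the prices.

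This covers every agent except a wall agent with $|z_j|>1$. If $z_j\ge1$, then (12) shows that the wall agent's class $\xi_j=2$ has more $q$-probability than its class $\xi_j=-2$. The two classes have equal weight, so some state of the first has a lower payoff than some state of the second. By (8), $x_j\le1/L$. Symmetrically, $z_j\le-1$ implies $x_j\ge-1/L$.

*Step 5: summing.* Let $x_j^{\rm wall}$ be the holding of wall agent $j$. The at most four gates containing $j$ contribute approximation error at most $\alpha/5$. By (15), the active agents add $o(1)$. By (14), the inactive agents add $O(d^2/L)$. So for large $C_0$,
$$\big|\kappa\bar Z_j-F_j(z)-\kappa x_j^{\rm wall}\big|\le\alpha/2.$$
If $|z_j|\le1$, then $|\kappa x_j^{\rm wall}|\le\alpha/4$. This proves (i). By (i) and (7), $\bar Z$ points inward on the boundary of the cube of uniform prices. The Poincaré–Miranda theorem gives a zero, which is an equilibrium by Proposition 5.

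At any $\varepsilon$-equilibrium, $|\kappa\bar Z_j|\le\kappa D\varepsilon\le\alpha/4$. If $|z_j|\ge1$, then (7) and Step 4 would give $|\kappa\bar Z_j|>\alpha$. Hence $|z_j|<1$ and $|F_j(z)|\le\alpha$, proving (ii).

Finally, if $f$ has polynomial growth, then (11) is satisfied by $\eta=2^{-\mathrm{poly}(d)}$. All other data have polynomial size and are computed from finitely many fixed rational numbers. □

**Theorem 2 (Arbitrary Demand for Events)** *Suppose risk aversion is not constant. Let $d\ge2$, and let $F:[-1,1]^d\to\mathbb R^d$ be continuous, with $z_jF_j(z)<0$ whenever $|z_j|=1$. For every $\alpha>0$ there are a market with $d$ blocks and constants $\kappa,K,D>0$ such that, in the coordinates (6), $|\kappa\bar Z-F(z)|\le\alpha$ at all uniform prices with $|z|\le1$. Every equilibrium of this market is uniform and has $|z|<1$.*

**Proof.** Extend $F$ to $[-3,3]^d$ by truncating each coordinate of its argument to $[-1,1]$. After decreasing $\alpha$, condition (7) holds. Apply Proposition 7 to this single gate, and use Proposition 5. □

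### 4.4 CONVERGENCE AND COMPUTATION

**Theorem 3 (Failure of Price Adjustment)** *If risk aversion is not constant, some market has a compact set of consistent prices, with nonempty interior, that contains no equilibrium and that price adjustment never leaves.*

**Proof.** Let $\|\cdot\|_2$ be the Euclidean norm, and apply Theorem 2 to
$$F(z)=\big(\tfrac12-\|z\|_2^2\big)z+(-z_2,z_1).$$
This field points inward on the boundary of the square, because $t^2\pm t+\frac12>0$. It satisfies $\|F(z)\|_2\ge\|z\|_2$. For small $\alpha$, every equilibrium therefore has $\|z\|_2<1/4$. Also, at uniform prices, $\bar Z\cdot z$ is positive when $\|z\|_2=1/2$ and negative when $\|z\|_2=9/10$.

Consider the price vectors with $1/2\le\|z\|_2\le9/10$ whose entries within each block differ by at most $\beta$. For small $\beta>0$ they are all consistent, and the two strict inequalities persist by continuity. Under price adjustment, differences within a block cannot grow, by Proposition 5. Since $\dot z$ is a positive multiple of $\bar Z$, the vector $z$ cannot leave the annulus. □

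For the last result we use the problem Pure-Circuit. An instance has $d$ nodes and a set of gates, each on three distinct nodes. Every node is the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$, subject to these rules:

- A NOR gate has inputs $a,b$ and output $c$. If both inputs are 0, the output is 1. If either input is 1, the output is 0.
- A PURIFY gate has input $a$ and outputs $b,c$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when each node belongs to at most four gates [Deligkas et al., 2022, Theorem 2.1, Corollary 2.3, and Remark 2].

**Theorem 4 (Computational Dichotomy)** *Fix $u$ with $|\log u'(y)|$ bounded by a polynomial in $|y|$. If risk aversion is constant, an $\varepsilon$-equilibrium can be found in polynomial time. Otherwise, finding one is PPAD-hard, even for $\varepsilon=1$.*

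**Proof.** The first statement is Proposition 6. For the second, let $[s]$ denote $s$ truncated to $[-\frac12,\frac12]$. Given a circuit, define a target for each output node:
$$\text{NOR: }\ t_c=[-2\max(z_a,z_b)],\qquad\text{PURIFY: }\ t_b=[4z_a+\tfrac12],\quad t_c=[4z_a-\tfrac12].$$
The field $F_j=t_j-z_j$ is a sum of gates of two fixed types, and it satisfies (7) with $\alpha=1/4$. Build the market of Proposition 7.

At any $\varepsilon$-equilibrium, $|z_j-t_j|\le1/4$ for every $j$. Assign node $j$ the value 1 if $z_j\ge1/4$, the value 0 if $z_j\le-1/4$, and $\bot$ otherwise. A target of $1/2$ then forces the value 1, and a target of $-1/2$ forces 0. The NOR rule and the copying rule for PURIFY follow from the formulas. The remaining rule holds because $z_a\ge0$ gives $t_b=1/2$, while $z_a\le0$ gives $t_c=-1/2$.

Finally, replace every agent by $\lceil1/\varepsilon\rceil$ copies. The market still has polynomial size, and its 1-equilibria are $\varepsilon$-equilibria of the original. □

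## 5 RELATED WORK

The exponential case is well understood. Hens and Loeffler [1995] prove uniqueness for it in complete markets. Abernethy et al. [2014] extend the pooling formula of Pennock and Wellman [1997] to exponential-family beliefs. Frongillo and Reid [2015] analyze trading as descent on a convex potential. Dudík et al. [2017] use that potential to establish a unique clearing price, and note that uniqueness fails for general utilities. Theorem 1 shows that it fails for each nonexponential utility satisfying our assumptions. Breugem [2026] singles out constant risk aversion by a different property, the linearity of demand in log-odds, in a model with private signals.

Toda and Walsh [2024] survey uniqueness in general equilibrium. With two goods, a common utility function, and identical endowments, nonincreasing risk aversion suffices [Geanakoplos and Walsh, 2018]. So a market in one security does not reveal our dichotomy. Multiple equilibria are known for particular utilities, in complete markets [Toda and Walsh, 2017] and in incomplete ones [Hens et al., 1999]. The pairing of mirror-image agents in Theorem 1 is a standard device from such examples. Closest in spirit to our uniqueness result is Balasko [1980]. He shows that, with unbounded consumption, uniqueness for every distribution of endowments forces prices to be independent of that distribution. Our model has no endowments to vary, and Proposition 3 replaces them with beliefs.

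When wealth is bounded below, the picture is different. Power utilities then admit a representative agent [Eisenberg, 1961]. Demand for securities is monotone if relative risk aversion varies by at most four [Quah, 2003], and Lanier [2020] gives necessary and sufficient conditions of this kind. Those utilities are not defined on the whole line, so our theorems do not cover them. The frozen position of Proposition 3 needs the freedom to risk large losses.

Theorem 2 belongs to the Sonnenschein–Mantel–Debreu tradition [Debreu, 1974]. There are versions for identical preferences [Kirman and Koch, 1986] and for incomplete markets [Bottazzi and Hens, 1996; Gottardi and Hens, 1999]. Those constructions choose preferences to fit the desired demand. Here one expected-utility function is prescribed in advance. In exchange, we obtain only an approximation, on a small cube of uniform prices, using many agents and securities. Storkey [2011] earlier viewed market equilibria as machine learning models, and our density argument rests on Leshno et al. [1993].

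Chen et al. [2017] ask whether families of utility functions obey a complexity dichotomy in exchange markets. They prove PPAD-hardness for families that produce non-monotone demand, when traders with linear utility are also allowed. Deriving hardness from non-monotone demand is their idea. Theorem 4 gives a dichotomy for securities markets, under a growth condition, with a single utility function and no auxiliary kind of trader.

## 6 CONCLUSION

In a securities market without budgets, constant risk aversion is the only common attitude to risk that guarantees a unique price, and the only one that guarantees convergence of price adjustment. Among utilities whose log marginal utility has polynomial growth, it is also the only one that permits efficient computation, unless every problem in PPAD can be solved in polynomial time. Uniqueness does degrade gradually, since a small $\Delta$ keeps all equilibria close together.

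These are worst-case results. Our markets are incomplete, and their agents consider some states extremely unlikely. It remains open how few securities suffice, and which restrictions on beliefs restore uniqueness. The exact value of the spread, between the two bounds of Theorem 1, is also open.
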